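# A Noise Threshold for Learning Tangent Spaces with Contrastive Loss and Jacobian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based robust optimization needs the tangent spaces of the data manifold. Huang and Ding (2025) read them off the Jacobian of an encoder trained with the InfoNCE loss plus a Jacobian penalty of weight $\lambda$. Their gradient guarantee assumes that this extraction succeeds. We study when it does, for the population objective over all unit-norm Sobolev encoders. The data carry truncated Gaussian noise of level $\sigma$ normal to a closed manifold, and the augmentations form a compact isometry group acting freely, with an $m$-dimensional quotient. For every encoder width, $\lambda\ge C\sigma^{m+2}$ forces the Jacobian of a minimizer to be almost tangential. For sufficiently wide encoders, as $\lambda,\sigma\to0$, we prove a matching lower bound and identify the exact critical constant. Above it, near-optimal encoders are asymptotically conformal on the semantic tangent space and insensitive to all other directions. Below it, they spend a positive share of their Jacobian on noise. When $\lambda=o(\sigma^{m+2})$, their semantic and normal singular values become asymptotically equal, and the gradient guarantee fails.

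## 1 Introduction

High-dimensional data often concentrate near a manifold, and a robust learning method can exploit this by letting its adversary move only along that manifold. The manifold-based Wasserstein distributionally robust optimization (**MWDRO**) method of Huang & Ding (2025) follows this plan. It first trains an encoder $g$ through a **manifold-guided game**, which adds a penalty $\lambda\mathbb E\|J_g\|_F^2$ to a contrastive loss. It then projects gradients onto the space $\mathrm T_{\rm appr}(x,\tau_0)$ spanned by the right singular vectors of $J_g(x)$ with singular value at least $\tau_0$.

Their Theorem 2 bounds the error of the projected gradient by $L\tau_0$ for an $L$-Lipschitz classification head. It rests on their Assumption 3, which says that $\mathrm T_{\rm appr}$ lies in the tangent space. They support this assumption by intuition and experiments.

If the data lie exactly on the manifold, normal derivatives only increase the penalty, so the game removes them. If the data lie *near* the manifold, noise also tells samples apart, and the contrastive loss rewards that. This raises a question:

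*How strong must the Jacobian penalty be for the game to ignore the noise?*

We answer it for the population game, with normal Gaussian noise and group augmentations (Assumptions 1 and 2). Let $\sigma$ be the noise level and $m$ the dimension of the manifold modulo augmentations. Our contributions are as follows.

1. **A guarantee for every width.** If $\lambda\ge C\sigma^{m+2}$, the normal directions carry an $O(\delta)$ share of the Jacobian energy of any minimizer, where $\delta$ is the maximal noise length (Theorem 1). The constant $C$ depends on neither the width nor the ambient dimension. This yields a gradient bound that needs no assumption on the singular vectors.

2. **A matching lower bound with the exact constant.** For wide, near-optimal encoders and $\lambda,\sigma\to0$, the normal share vanishes if and only if $\lambda$ is asymptotically at least a critical value $\lambda_c\propto\sigma^{m+2}$ (Theorem 2). In that range the game recovers the *whole* semantic tangent space.

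3. **Examples where the extraction fails.** If $\lambda=o(\sigma^{m+2})$, every such encoder violates the bound $L\tau_0$ at typical samples whenever $\tau_0$ is a fixed fraction of the top singular value (Corollary 1). For some of them, the leading singular vectors converge to the *normal* space.

### 1.1 Relations to other work

Extracting tangents from a penalized Jacobian goes back to Rifai et al. (2011). The closest theory we know is that of Alain & Bengio (2014), who show that contractive auto-encoders learn derivatives of the log-density. They treat a reconstruction loss and a fixed smooth density, and do not compare the penalty with a shrinking noise level. Aamari & Levrard (2019) give minimax rates for tangent estimation by local polynomials, which do not describe trained encoders.

Wang & Isola (2020) derived the population form of InfoNCE that we use. Optima of contrastive losses without a Jacobian penalty are studied by Zimmermann et al. (2021), HaoChen et al. (2021) and Cai et al. (2026). Cabannes et al. (2023) relate representation learning to Dirichlet energies, and Rheude et al. (2026) study Jacobian regularization of contrastive encoders experimentally. That irrelevant features can displace useful ones is known as feature suppression (Chen et al., 2021; Xue et al., 2023). To our knowledge, no earlier work gives either a sufficient or a necessary penalty for InfoNCE to ignore noise around a nonlinear manifold.

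Our proof of Theorem 2 borrows two ideas: convexity in the Gram kernel (Weinberger & Saul, 2006), and the reduction to cubes of nearly constant density used in density functional theory (Lewin et al., 2020). Its conformal limit resembles the heat kernel embedding of Bérard et al. (1994).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The variance of a random vector is its mean squared distance from its mean.

**Assumption 1 (Manifold and augmentations).** $\mathcal M\subset\mathbb R^d$ is a smooth compact submanifold without boundary, of codimension $D\ge1$. Augmentations are drawn uniformly from a compact group $G\subset O(d)$ that preserves $\mathcal M$ and acts freely on it. The quotient $\mathcal N=\mathcal M/G$, with its quotient metric, has dimension $m\ge1$. The clean sample $z\in\mathcal M$ has a $G$-invariant law, and its class $[z]\in\mathcal N$ has a positive continuous density $\rho$.

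The group may be trivial. At each $z$, the space $\mathbb R^d$ splits orthogonally into the directions along the orbit $Gz$, the remaining tangent directions, and the normal space $N_z$. We call the remaining tangent directions **semantic**. The three projections are $P_O$, $P_S$ and $P_N$, and $P_T=P_O+P_S$.

**Assumption 2 (Noise).** The observed sample is $x=z+\sigma w$. Given $z$, the vector $w$ is standard Gaussian in $N_z$, conditioned on $\sigma\|w\|<\delta$. Here $0<\sigma\le\delta\le\delta_0$, and $\delta_0$ is a sufficiently small constant depending on $\mathcal M$ and $G$.

This is a truncated form of the model of Niyogi et al. (2011); a typical choice is $\delta=\sigma\log(1/\sigma)$. The samples fill the open tube $\Omega$ of radius $\delta$ around $\mathcal M$, and $z$ is the point of $\mathcal M$ nearest to $x$. We regard $z$, $w$ and the projections as functions of $x$.

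**Definition 1.** An *encoder of width* $d_e$ is a map $g\in H^1(\Omega;\mathbb R^{d_e})$ with $\|g\|=1$. We write $J=J_g(x)$. The *normal share* of $g$ is $\mathbb E\|JP_N\|^2/\mathbb E\|J\|^2$.

We normalize the output because cosine similarity ignores scale, so an unnormalized encoder could shrink its penalty for free.

The standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ (Brascamp & Lieb, 1976). Hence every $H^1$ map $g$ satisfies

$$\operatorname{Var}(g(x)\mid z)\le\sigma^2\,\mathbb E\big[\|J_gP_N\|^2\mid z\big].\tag{1}$$

## 3 Our formulation: the population game

Fix a temperature $\tau>0$. Let $x'$ be an independent copy of $x$, and let $\bar g(x)=\mathbb E_{\gamma\in G}\,g(\gamma x)$. With infinitely many negatives, the objective of the game becomes, up to an additive constant (Wang & Isola, 2020),

$$F(g)=\underbrace{\tfrac1\tau\big(1-\mathbb E\|\bar g(x)\|^2\big)}_{\mathcal A(g)}+\underbrace{\mathbb E_x\log\mathbb E_{x'}e^{\langle g(x),g(x')\rangle/\tau}}_{\mathcal U(g)}+\lambda\,\mathbb E\|J\|^2.\tag{2}$$

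All three terms are nonnegative, since Jensen's inequality gives $\mathcal U(g)\ge\|\mathbb Eg\|^2/\tau$. Let $F^*_{d_e}$ be the minimum over encoders of width $d_e$. It is attained, by Rellich's theorem.

The critical constant comes from a problem on flat space. Put $\phi(s)=e^{s/\tau}-1-s/\tau$. A *kernel* on $\mathbb R^j$ is a function $k(v)=\int\cos\langle\omega,v\rangle\,d\nu_k(\omega)$, where $\nu_k$ is a symmetric nonnegative measure of mass at most one. Define

$$\mathcal D(k)=\int\|\omega\|^2d\nu_k,\qquad \mathcal E(k)=\mathcal D(k)+\int_{\mathbb R^j}\phi(k(v))\,dv.$$

By Lemma 1 in Appendix B, $\mathcal E$ has a unique minimizer $k_*$ subject to $k(0)=1$. Set

$$c_j=\mathcal E(k_*),\qquad a_j=\frac{c_j}{j+2},\qquad \mu_j=\mathcal D(k_*)+\int k_*\,\phi'(k_*).$$

These positive numbers depend only on $j$ and $\tau$. The **critical penalty** is

$$\lambda_c=(\max\rho)\;\mu_m^{(m+2)/2}\;\sigma^{m+2}.\tag{3}$$

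## 4 Our analysis of the game

### 4.1 Overview

**High-level idea.** An encoder that resolves the manifold at scale $h$ pays about $h^m$ for confusing nearby samples and $\lambda/h^2$ in penalty. It therefore chooses $h\approx\lambda^{1/(m+2)}$. Encoding the noise costs about $\lambda/\sigma^2$, which becomes competitive when $h\approx\sigma$.

To prove the guarantee at every width, we replace the true noise by an artificial noise that is a function of the clean point. We draw it as a random field whose correlation length is a large multiple of $\sigma$. It varies more slowly than the true noise, so it saves most of the normal Jacobian cost. The contrastive loss can notice the change only on an $O(\sigma^m)$ fraction of pairs.

For the lower bound, we reduce (2) to the flat problem on small cubes. There, $\mu_m$ is the marginal cost of placing more of the output norm in features of the manifold. The encoder turns to noise exactly when noise is cheaper than that.

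### 4.2 A guarantee for every width

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are constants $C_1=C_1(\mathcal N,\rho,\tau)$ and $C_2=C_2(\mathcal M,G)$ such that, if $\lambda\ge C_1\sigma^{m+2}$, every encoder $g$ of every width $d_e$ satisfies*

$$\mathbb E\|JP_N\|^2\le C_2\,\delta\;\mathbb E\|J\|^2+\frac2\lambda\big(F(g)-F^*_{d_e}\big).\tag{4}$$

The proof is in Appendix A.

### 4.3 The lower bound

Fix $\mathcal M,G,\rho,\tau$, and consider a sequence of parameters with

$$\lambda,\sigma,\delta\to0,\qquad\delta/\sigma\to\infty,\qquad\lambda/\lambda_c\to t\in[0,\infty].\tag{5}$$

The effective dimension $j$ and density $p$ depend on $t$:

- If $t>0$, let $j=m$ and $p(x)=\rho([z])$.
- If $t=0$, let $j=m+D$ and $p(x)=\rho([z])\,(2\pi\sigma^2)^{-D/2}e^{-\|w\|^2/2}$.

Put $b(x)=(p(x)/\lambda)^{2/(j+2)}$ and $b_0=\sup b$. In both cases $b/b_0$ is bounded away from zero in probability, so $\mathbb Eb\asymp b_0$.

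**Definition 2.** A sequence of encoders is *wide and near-optimal* if $d_e\,b_0^{-j/2}\to\infty$ and $F(g)\le(1+o(1))F^*_{d_e}$.

For $t>0$ the width condition reads $d_e\lambda^{m/(m+2)}\to\infty$. Exact minimizers of such widths qualify.

**Theorem 2.** *Suppose Assumptions 1 and 2 and (5) hold. Every wide, near-optimal sequence has the following properties.*

*(i) If $t\ge1$, then $\mathbb E\|J^\top J-a_m\,b\,P_S\|=o(b_0)$. In particular, the normal share tends to $0$.*

*(ii) If $0<t<1$, the normal share has a positive lower limit.*

*(iii) If $t=0$, then $\mathbb E\|J^\top J-a_{m+D}\,b\,(P_S+P_N)\|=o(b_0)$. In particular, the normal share tends to $D/(m+D)$.*

*Moreover, if $t=0$, there is a wide, near-optimal sequence for which the span of the top $D$ right singular vectors of $J$ converges in probability to $N_z$.*

The proof is in Appendices B and C. Part (ii) shows that the order $\sigma^{m+2}$ in Theorem 1 cannot be lowered.

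**Remark 1.** In case (i), the encoder rescales the metric of $\mathcal N$ so that its volume element is proportional to $\rho^{m/(m+2)}$. This is also the point density of an optimal quadratic quantizer (Zador, 1982).

### 4.4 Consequences for the Riemannian gradient

Let $P_{\tau_0}$ be the projection onto $\mathrm T_{\rm appr}(x,\tau_0)$. The largest value of $\|P_T\nabla\ell-P_{\tau_0}\nabla\ell\|$ at $x$, over losses $\ell$ that are differentiable $L$-Lipschitz functions of $g$, is $L\cdot\operatorname{err}(x)$, where

$$\operatorname{err}(x)=\|J(P_T-P_{\tau_0})\|_{\rm op}.$$

The conclusion of Huang and Ding's Theorem 2 is thus $\operatorname{err}\le\tau_0$.

**Corollary 1.** *(a) Under the hypotheses of Theorem 1, every minimizer satisfies, for every $\tau_0>0$,*

$$(\mathbb E\operatorname{err}^2)^{1/2}\le\tau_0+(C_2\delta\,\mathbb E\|J\|^2)^{1/2},\qquad \mathbb E\|P_NP_{\tau_0}\|^2\le C_2\delta\,\mathbb E\|J\|^2/\tau_0^2.$$

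*(b) Under the hypotheses of Theorem 2, take $\tau_0=\vartheta\|J\|_{\rm op}$ with $\vartheta\in(0,1)$ fixed. The following limits hold in probability.*

- *If $t\ge1$, then $P_{\tau_0}-P_S\to0$ and $\operatorname{err}/\|J\|_{\rm op}\to0$.*
- *If $t=0$, then $P_{\tau_0}-(P_S+P_N)\to0$ and $\operatorname{err}/\|J\|_{\rm op}\to1$.*

*Proof.* For (a), combine (4) with $J(P_T-P_{\tau_0})=J(I-P_{\tau_0})-JP_N$ and $\tau_0^2P_{\tau_0}\preceq J^\top J$. For (b), Theorem 2 shows that $J^\top J/\|J\|_{\rm op}^2$ approaches the stated projection in probability. Its spectral projection at level $\vartheta^2$ then does too, and both error limits follow. □

So for $t=0$, the projection step of MWDRO asymptotically removes none of the normal component of the gradient.

## 5 Conclusion and future work

In our population model, a penalty of order $\sigma^{m+2}$ makes the manifold-guided game ignore noise at every width. For wide encoders and small noise, (3) is the exact threshold.

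Several questions remain open. Narrow encoders may tolerate a much smaller penalty. For $0<t<1$, a carefully tuned cutoff may still separate tangent from normal directions. For $t=0$, we do not determine how the asymptotically equal singular values of an *exact* minimizer are ordered. We also do not treat finite samples, training dynamics, or augmentations such as cropping that do not form a group.

## A Proof of Theorem 1

### A.1 A random section of the tube

Since $G$ acts freely, $\mathcal M\to\mathcal N$ has local sections. So $\mathcal N$ has a finite open cover by sets over which there is a smooth isometry $B(z):\mathbb R^D\to N_z$ with bounded derivative and $B(\gamma z)=\gamma B(z)$. We call $B$ a *frame*.

For every small $h>0$ there are $O(h^{-m})$ nonnegative Lipschitz functions $\beta_i$ on $\mathcal N$ with

$$\sum_i\beta_i^2=1,\qquad\operatorname{diam}\operatorname{supp}\beta_i\le h,\qquad\sum_i\|\nabla\beta_i\|^2\le C_0h^{-2},\tag{6}$$

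where $C_0=C_0(\mathcal N)$. To obtain them, take a maximal $h/4$-separated set $\{y_i\}$ and normalize the functions $(2-4\operatorname{dist}(\cdot,y_i)/h)_+$.

Set $h=2\sqrt{C_0}\,\sigma$, and choose a frame $B_i$ over each support. For independent standard Gaussians $\zeta_i\in\mathbb R^D$, put

$$\xi(z)=\sum_i\beta_i([z])B_i(z)\zeta_i.$$

Each $\xi(z)$ is standard Gaussian in $N_z$.

Let $W=\delta/\sigma$, and let $H$ be the distribution function of $\|\zeta_1\|$. Define $T_0$ by $H(T_0(r))=H(W)H(r)$. Then $T_0(r)\le r$ and $T_0(r)<W$. Since $H$ is log-concave, differentiating the logarithm of this identity gives $0\le T_0'\le1$. Hence $T(\xi)=T_0(\|\xi\|)\xi/\|\xi\|$ is 1-Lipschitz on $\mathbb R^d$. Define

$$s(z)=z+\sigma T(\xi(z)),\qquad\tilde g(x)=g(s(z)).$$

The random map $s$ has three properties:

- For fixed $z$, the point $s(z)$ has the conditional law of $x$ given $z$.
- It is equivariant: $s(\gamma z)=\gamma s(z)$.
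- The points $s(z)$ and $s(z')$ are independent when $\operatorname{dist}([z],[z'])>h$.

The first two give $\mathbb E_\zeta\mathcal A(\tilde g)=\mathcal A(g)$.

### A.2 The penalty decreases

Fix $z$ and a unit tangent vector $e$. Write $\partial_e\xi=\eta+\eta'$, where

$$\eta=\sum_i(\partial_e\beta_i)B_i\zeta_i,\qquad\eta'=\sum_i\beta_i(\partial_eB_i)\zeta_i.$$

Because $\sum_i\beta_i\partial_e\beta_i=0$, the Gaussian vector $\eta$ is independent of $\xi=\xi(z)$. Its covariance is $\sum_i(\partial_e\beta_i)^2P_N$.

The conditional variance of $\eta'$ given $\xi$ is bounded. Its conditional mean is $\sum_i\beta_i^2(\partial_eB_i)B_i^\top\xi$. This mean has norm at most $C\|\xi\|$, and it is orthogonal to $\xi$ because $B_i^\top\partial_eB_i$ is antisymmetric. On $\xi^\perp$ the derivative $J_T(\xi)$ has norm at most $W/\|\xi\|$. Therefore

$$\partial_es=e+\sigma J_T(\xi)\eta+r_e,\qquad\mathbb E[\|r_e\|^2\mid\xi]\le C\delta^2.$$

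Moreover, $J_T(\xi)$ is a contraction that preserves $N_z$.

Suppose first that $g$ is a smooth vector-valued function, and evaluate $J$ at $s(z)$. Apply $\|u+r\|^2\le(1+\delta)\|u\|^2+(1+\delta^{-1})\|r\|^2$ and sum over an orthonormal tangent basis. Since $C_0\sigma^2/h^2=1/4$, we get

$$\sum_e\mathbb E\big[\|J\partial_es\|^2\mid\xi\big]\le\|JP_T\|^2+\tfrac14\|JP_N\|^2+C\delta\|J\|^2.$$

The map $x\mapsto z$ has derivative of operator norm at most $1+C\delta$. Averaging gives

$$\mathbb E_\zeta\mathbb E\|J_{\tilde g}\|^2\le(1+C\delta)\,\mathbb E\|J\|^2-\tfrac34\,\mathbb E\|JP_N\|^2.\tag{7}$$

The map $g\mapsto\tilde g$ is linear and preserves the mean squared norm. By density, (7) extends to all $g\in H^1(\Omega)$. In particular, if $g$ is an encoder, then $\tilde g$ is almost surely an encoder of the same width.

### A.3 The contrastive loss barely increases

Write $e^{\langle u,v\rangle/\tau}=\langle\Phi(u),\Phi(v)\rangle$ for a Hilbert-space feature map $\Phi$. Put $Z(u)=\mathbb Ee^{\langle u,g(x)\rangle/\tau}$ and $\Psi=\Phi/Z$. On the unit sphere,

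$$\|\Phi\|^2=e^{1/\tau},\qquad\|\Phi(u)-\Phi(v)\|^2\le\tau^{-1}e^{1/\tau}\|u-v\|^2,\qquad Z\ge e^{-1/\tau}.$$

So $\Phi$ and $\Psi$ have Lipschitz constants depending only on $\tau$.

Let $g_z=g(s(z))$. The inequality $\log Z'\le\log Z+Z'/Z-1$ gives

$$\mathcal U(\tilde g)\le\mathbb E_z\log Z(g_z)+\mathbb E_{z,z'}\langle\Psi(g_z),\Phi(g_{z'})\rangle-1.$$

Take the expectation over $\zeta$. The first term becomes $\mathcal U(g)$. Since $\langle\mathbb E\Psi(g),\mathbb E\Phi(g)\rangle=1$, the rest becomes the average over $z,z'$ of

$$\mathbb E_\zeta\big\langle\Psi(g_z)-\mathbb E_\zeta\Psi(g_z),\ \Phi(g_{z'})-\mathbb E_\zeta\Phi(g_{z'})\big\rangle.$$

This covariance vanishes when $\operatorname{dist}([z],[z'])>h$. Otherwise it is at most $C_\tau(\operatorname{Var}(g\mid z)+\operatorname{Var}(g\mid z'))$. A ball of radius $h$ in $\mathcal N$ has probability $O(h^m)$, so (1) yields

$$\mathbb E_\zeta\mathcal U(\tilde g)\le\mathcal U(g)+C'\sigma^{m+2}\,\mathbb E\|JP_N\|^2,\qquad C'=C'(\mathcal N,\rho,\tau).$$

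Take $C_1=4C'$. Together with (7), this gives

$$F^*_{d_e}\le\mathbb E_\zeta F(\tilde g)\le F(g)-\tfrac\lambda2\mathbb E\|JP_N\|^2+C\lambda\delta\,\mathbb E\|J\|^2,$$

which is (4). □

## B The flat problem

We drop the subscript $j$ from $a_j,c_j,\mu_j$. Choose $\alpha>0$ with $\phi''\ge2\alpha$ on $[-1,1]$. On this interval, $\phi(s)\asymp s^2$ and $|\phi'(s)|\le C|s|$. Also $\phi(rs)\le\phi(s)$ for $0\le r\le1$.

**Lemma 1.** *The minimizer $k_*$ exists, is unique and radial, and satisfies $\int\omega\omega^\top d\nu_{k_*}=aI$. Every kernel $k$ satisfies*

$$\mathcal E(k)+\mu(1-k(0))\ge c+\alpha\|k-k_*\|_{L^2}^2.\tag{8}$$

*Proof.* Along a minimizing sequence, the probability measures $\nu_k$ have bounded second moments. A subsequence converges weakly, so the kernels converge pointwise. By Fatou's lemma the limit $k_*$ is a minimizer.

Let $\mathcal E(k)<\infty$ and $\theta=k(0)$. For $0\le r\le1$, the kernel $(1-r\theta)k_*+rk$ equals one at the origin. Differentiating its energy at $r=0$ gives

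$$\mathcal D(k)+\int\phi'(k_*)k\ge\theta\mu.$$

Combining this with $\phi(k)\ge\phi(k_*)+\phi'(k_*)(k-k_*)+\alpha(k-k_*)^2$ proves (8). Uniqueness follows, and with it rotation invariance. Stationarity under dilations gives $2\mathcal D(k_*)=j\int\phi(k_*)$, so $\mathcal D(k_*)=ja$. □

Let $Q=[0,R]^j$, and let $u$ be an $H^1$ map from $Q$ to the unit ball of a Euclidean space. Define

$$\theta(u)=R^{-j}\!\int_Q\|u\|^2,\qquad\mathcal E_R(u)=R^{-j}\Big[\int_Q\|J_u\|^2+\iint_{Q\times Q}\phi(\langle u(v),u(v')\rangle)\Big],$$

$$X(u)=\mathcal E_R(u)+\mu(1-\theta(u))-c,\qquad Y(u)=1-\theta(u)+R^{-j}\!\int_Q\|J_u^\top J_u-aI\|.$$

We use the cutoff $\chi(v)=\sin\big(\frac\pi2\min\{1,\operatorname{dist}(v,\mathbb R^j\setminus Q)/\sqrt R\}\big)$. Both $\chi$ and $\sqrt{1-\chi^2}$ are $2R^{-1/2}$-Lipschitz, and $\chi=1$ outside an $O(R^{-1/2})$ fraction of $Q$.

**Lemma 2.** *For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, for all large $R$ and all $u$,*

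$$Y(u)\le\varepsilon+C_\varepsilon X(u).$$

*In particular, $X(u)\ge-\varepsilon$.*

*Proof.* Consider a sequence with $R\to\infty$ and $X(u)$ bounded above. Extend $f=\chi u$ by zero, and put

$$k(v)=R^{-j}\!\int_Q\langle f(y),f(y+v)\rangle\,dy,\qquad\Delta=R^{-j}\!\int_Q\!\int_{\mathbb R^j}\big(\langle f(y),f(y+v)\rangle-k(v)\big)^2dv\,dy.$$

By Plancherel's theorem, $k$ is a kernel with $\mathcal D(k)=R^{-j}\int\|J_f\|^2$. Also $k(0)=\theta(u)-o(1)$. Strong convexity of $\phi$ gives $\mathcal E_R(f)\ge\mathcal E(k)+\alpha\Delta$. Since $\|J_f\|\le\chi\|J_u\|+2R^{-1/2}$, inequality (8) yields

$$X(u)\ge\alpha\|k-k_*\|_{L^2}^2+\alpha\Delta+R^{-j}\!\int_Q(1-\chi^2)\|J_u\|^2-o(1).\tag{9}$$

Hence $\liminf_{R\to\infty}\inf_uX(u)\ge0$.

We next show that $X(u)\to0$ implies $Y(u)\to0$. In that case all three terms in (9) tend to zero, and so $R^{-j}\int\|J_u-J_f\|^2\to0$. The kernels are uniformly Lipschitz, because $\mathcal D(k)$ is bounded. Their $L^2$ convergence to $k_*$ is therefore also pointwise. This gives $\theta(u)\to1$ and weak convergence $\nu_k\to\nu_{k_*}$. Furthermore, $\mathcal E(k)\to c$ and $\int\phi(k)\to\int\phi(k_*)$, so the second moments of $\nu_k$ converge.

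Let $\eta$ be a smooth compactly supported probability density. Then

$$R^{-j}\!\int\|J_f-J_{f*\eta}\|^2=\int\|\omega\|^2|1-\hat\eta|^2d\nu_k\longrightarrow\int\|\omega\|^2|1-\hat\eta|^2d\nu_{k_*}.$$

We also have

$$J_{f*\eta}^\top J_{f*\eta}(y)=\iint\nabla\eta(v)\nabla\eta(v')^\top\langle f(y-v),f(y-v')\rangle\,dv\,dv'.$$

Since $\Delta\to0$ and $k\to k_*$, this matrix converges in mean over $Q$ to $\int\omega\omega^\top|\hat\eta|^2d\nu_{k_*}$. As $\eta$ concentrates at the origin, these two limits tend to $0$ and $aI$ respectively. Thus $Y(u)\to0$.

It follows that there is $\kappa>0$ such that, for large $R$, $X\le\kappa$ implies $Y\le\varepsilon/2$. If $X>\kappa$, then $Y\le X+C\le C_\varepsilon X$ for a suitable $C_\varepsilon\ge1$. Finally, enlarge $R$ so that $X\ge-\varepsilon/(2C_\varepsilon)$ always holds. □

## C Proof of Theorem 2

Throughout, $o(\cdot)$ refers to the limit (5) with $R$ and the other auxiliary choices fixed.

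### C.1 Cells

If $t>0$, let $\mathcal Y=\mathcal N$ and $y=[z]$. If $t=0$, let $\mathcal Y=\Omega/G$ and $y=Gx$. In the second case, a frame identifies $\mathcal Y$ locally with $\mathcal N$ times a ball in $\mathbb R^D$, with metric distortion $1+O(\delta)$. In both cases $\dim\mathcal Y=j$, and the density of $y$ is $(1+o(1))p$, uniformly.

The length $h_0=b_0^{-1/2}$ tends to zero. If $t=0$, then $h_0\asymp(\lambda\sigma^D)^{1/(m+D+2)}=o(\sigma)$. In both cases $\lambda b_0=h_0^j\sup p\to0$.

There are embeddings $\psi_i:Q\to\mathcal Y$, whose images $Q_i$ have disjoint interiors, and numbers $b_i\le b_0$, with these properties uniformly in $i$:

- The map $\psi_i$ multiplies lengths by $(1+o(1))b_i^{-1/2}$, and $b=(1+o(1))b_i$ on $Q_i$.
- The masses $q_i=\Pr(y\in Q_i)$ satisfy $\sum_iq_i\to1$ and $q_i=(1+o(1))R^j\lambda b_i$.

To construct them, cover all but $\varepsilon$ of the mass by finitely many disjoint patches on which the metric is Euclidean and $p$ is constant, up to factors $1\pm\varepsilon$. If $t=0$, use products of a patch of $\mathcal N$ with a fixed small cube in the frame coordinates of $w$. Fill each patch with a grid of side $Rb^{-1/2}$, with $b$ evaluated at one point of the patch. This side is negligible compared with the patch. Then let $\varepsilon\to0$ slowly. There are $O(h_0^{-j})$ cells.

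### C.2 Constructing good encoders

**Lemma 3.** *If $d_eh_0^j\to\infty$, then $F^*_{d_e}\le(c+o(1))\lambda\mathbb Eb$. If $0<t<1$, the same holds with some $c'<c$ in place of $c$.*

*Proof.* Since $k_*\in L^2$, the measure $\nu_{k_*}$ has an $L^2$ density. Truncate this density from above, delete a small ball at the origin, and renormalize. This gives a radial kernel $k$ with $k(0)=1$, for which $\|k-k_*\|_{L^2}$ and $|\mathcal D(k)-\mathcal D(k_*)|$ are as small as we like. Also let $k'=k_*(\cdot/\Lambda)$ with $\Lambda\ge1$.

The map $U_k(v)=e^{i\langle\cdot,v\rangle}$ into $L^2(\nu_k)$, viewed as a real Hilbert space, is $C^1$. It satisfies $\langle U_k(v),U_k(v')\rangle=k(v-v')$. Because the spectral density is bounded and vanishes near the origin,

$$\Big\|\int\chi U_k\Big\|^2=\int|\hat\chi|^2d\nu_k\le C_k\int\|\nabla\chi\|^2=O(R^{j-1}).\tag{10}$$

Over $Q_i$, let $v=\psi_i^{-1}(y)$, let $w_1$ be the first frame coordinate of $w$, and set

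$$f_i=\chi(v)\big(\cos(\epsilon_iw_1)\,U_k(v),\ \sin(\epsilon_iw_1)\,U_{k'}(v)\big).$$

Here $\epsilon_i\in[0,1]$. We take $\epsilon_i=0$ unless $0<t<1$, in which case $\sigma^{-2}\asymp b_0$. Extend $f_i$ by zero, and put $\chi=0$ outside the cells. Let $\beta$ be the vector of functions (6), constructed on $\mathcal Y$ at scale $h_0$. Define, in an orthogonal direct sum,

$$g=\big((f_i)_i,\ \sqrt{1-\chi^2}\,\beta\big).$$

This map is Lipschitz, has unit norm, and is $G$-invariant. So $\mathcal A(g)=0$.

We bound the other two terms. The set $\{\chi<1\}$ has probability $O(R^{-1/2})+o(1)$, and $\|J\|^2=O(b_0)$ there. On the rest of $Q_i$,

$$\|J\|^2\le(1+o(1))\big(b_i\cos^2(\epsilon_iw_1)\mathcal D(k)+b_i\sin^2(\epsilon_iw_1)\mathcal D(k')+\epsilon_i^2\sigma^{-2}\big).$$

Next, $\log s\le s-1$ gives

$$\mathcal U(g)\le\|\mathbb Eg\|^2/\tau+\mathbb E\phi(\langle g(x),g(x')\rangle).$$

The last block of $g$ contributes to an inner product only if $\chi<1$ at $x$ and $\operatorname{dist}(y,y')\le h_0$. This event has probability $(O(R^{-1/2})+o(1))\lambda b_0$, which bounds the effect of that block on both terms. The other blocks contribute $(O(R^{-1})+o(1))\lambda b_0$ to $\|\mathbb Eg\|^2$, by (10) and the symmetry of $w_1$. They contribute to an inner product only for pairs in the same cell. Altogether,

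$$F(g)/\lambda\le\sum_iq_ib_ie_i+\big(O(R^{-1/2})+o(1)\big)b_0,\tag{11}$$

where, for independent standard normal variables $n,n'$,

$$\begin{aligned}e_i={}&\mathcal D(k)\,\mathbb E\cos^2(\epsilon_in)+\mathcal D(k')\,\mathbb E\sin^2(\epsilon_in)+\frac{\epsilon_i^2}{b_i\sigma^2}\\&+\int\mathbb E\,\phi\big(\cos(\epsilon_in)\cos(\epsilon_in')\,k+\sin(\epsilon_in)\sin(\epsilon_in')\,k'\big).\end{aligned}$$

On the compact cube $Q$, we can approximate $U_k$ and $U_{k'}$ in $C^1$ by finite-dimensional unit-norm maps, by projecting and normalizing. This changes (11) by an arbitrarily small multiple of $b_0$. The resulting width is $O(h_0^{-j})$, which is eventually below $d_e$.

With all $\epsilon_i=0$ we have $e_i=\mathcal E(k)$. Letting $R\to\infty$ and then $k\to k_*$ proves the first claim.

Now let $0<t<1$, and first evaluate $e_i$ at $k=k_*$. The argument of $\phi$ is $k_*+\Xi$, where $\mathbb E\Xi=(e^{-\epsilon_i^2}-1)k_*$ and $\mathbb E\Xi^2\le C\epsilon_i^4(k_*^2+k'^2)$. Taylor expansion gives

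$$e_i=c+\epsilon_i^2\Big(\frac1{b_i\sigma^2}-\mu+\frac{\mathcal D(k_*)}{\Lambda^2}\Big)+O_\Lambda(\epsilon_i^4).$$

Consider the cells inside the nonempty open set $\{\rho>\sqrt t\max\rho\}$. By (3), they satisfy $1/(b_i\sigma^2)\le\mu t^{1/(m+2)}+o(1)$. Choose $\Lambda$ large, then give these cells a common small $\epsilon_i>0$, and set $\epsilon_i=0$ elsewhere. This saves a fixed positive multiple of $b_0$ in (11). The saving survives for $k$ close to $k_*$ and $R$ large. □

### C.3 A lower bound for every encoder

Let $g$ be any sequence of encoders with $F(g)=O(\lambda b_0)$. Then $\mathcal A(g)\to0$, $\mathcal U(g)\to0$ and $\mathbb E\|J\|^2=O(b_0)$.

**The contrastive term.** Put $K=\langle g(x),g(x')\rangle$, $l(x)=\langle g(x),\mathbb Eg\rangle/\tau$ and $r(x)=\mathbb E_{x'}\phi(K)$. Since $\|\mathbb Eg\|^2\le\tau\,\mathcal U(g)$, we have $l\to0$ uniformly, and

$$\mathcal U(g)=\mathbb E\log(1+l)+\mathbb E\log\Big(1+\frac r{1+l}\Big).$$

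The function $r$ is bounded and nonnegative, so $\mathbb Er\to0$, and hence $\mathbb EK^2\to0$. Now

$$\mathbb El=\|\mathbb Eg\|^2/\tau,\qquad\mathbb El^2\le\tau^{-2}\|\mathbb Eg\|^2\,\|\mathbb Egg^\top\|=\tau^{-2}\|\mathbb Eg\|^2(\mathbb EK^2)^{1/2}.$$

As $\log(1+l)\ge l-l^2$, the first term of $\mathcal U(g)$ is eventually nonnegative. In the second term, keep only the part of $r(x)$ coming from the cell of $x$. That part is $O(\max_iq_i)=o(1)$, so the logarithm is asymptotically linear in it. With $u(y)=\mathbb E[g(x)\mid y]$, Jensen's inequality gives

$$\mathcal U(g)\ge(1-o(1))\sum_i\mathbb E\big[\phi(\langle u(y),u(y')\rangle);\ y,y'\in Q_i\big].\tag{12}$$

**The penalty.** The averaging map $J\mapsto\bar J$, with $\bar J(x)=\mathbb E_\gamma J(\gamma x)\gamma=J_{\bar g}(x)$, is an orthogonal projection in $L^2$.

If $t=0$, then $u(y)=\bar g(x)$, and we set $J^\circ=\bar J$.

If $t>0$, then $u([z])=\mathbb E[\bar g\mid z]$. Let $J^\circ$ be the derivative of this function along $\mathcal M$, extended by zero on $N_z$. In a frame the function is $\mathbb E_\omega\bar g(z+\sigma B(z)\omega)$, where the law of $\omega$ does not depend on $z$. Differentiating shows that $J^\circ$ is within $O(\delta\sqrt{b_0})$ in $L^2$ of $\mathbb E[\bar JP_T\mid z]$. The latter is an orthogonal projection of $J$, because averaging over $G$, multiplying by $P_T$ and conditioning on $z$ are commuting orthogonal projections.

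In both cases $\|J^\circ\|=\|J_u\|$, and Pythagoras' theorem gives

$$\mathbb E\|J\|^2=\mathbb E\|J_u\|^2+V+o(b_0),\qquad V:=\mathbb E\|J-J^\circ\|^2.\tag{13}$$

**The norm lost by averaging.** Put $\Theta=\mathbb E[b(1-\|u\|^2)]$. If $t=0$, then $\Theta\le b_0\tau\mathcal A(g)=o(b_0)$. If $t>0$, then

$$1-\|u\|^2=\mathbb E[1-\|\bar g\|^2\mid z]+\operatorname{Var}(\bar g\mid z).$$

Apply (1) to $\bar g$, and use $\mathbb E\|\bar JP_N\|^2\le\mathbb E\|JP_N\|^2$. Since $\mu b_0\sigma^2=(\lambda_c/\lambda)^{2/(m+2)}$ and $J^\circ P_N=0$, we obtain

$$\mu\Theta\le(\lambda_c/\lambda)^{2/(m+2)}\,\mathbb E\|JP_N\|^2+o(b_0),\qquad\mathbb E\|JP_N\|^2\le V.\tag{14}$$

**Summing over cells.** Let $u_i=u\circ\psi_i$ and $V'=\mathbb E[\|J_u\|^2;\ y\notin\bigcup_iQ_i]$. Changing variables in (12) and (13) gives

$$F(g)/\lambda\ge\sum_iq_ib_i\,\mathcal E_R(u_i)+V+V'-o(b_0).$$

We have $\sum_iq_ib_i=\mathbb Eb+o(b_0)$ and $\sum_iq_ib_i(1-\theta(u_i))=\Theta+o(b_0)$. Therefore

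$$F(g)/\lambda\ge c\,\mathbb Eb+\sum_iq_ib_iX(u_i)+V+V'-\mu\Theta-o(b_0).\tag{15}$$

### C.4 Completing the proof

Let $g$ be wide and near-optimal. By Lemma 3, Section C.3 applies to it. Fix $\varepsilon>0$, and take $R$ as in Lemma 2.

**Parts (i) and (iii).** In these cases $\mu\Theta\le V+o(b_0)$. Since $X\ge-\varepsilon$ and $\varepsilon$ is arbitrary, (15) and Lemma 3 show that

$$F^*_{d_e}=(c+o(1))\lambda\mathbb Eb.\tag{16}$$

They also give $\sum_iq_ib_iX(u_i)\le o(b_0)$. By Lemma 2,

$$\sum_iq_ib_iY(u_i)\le(\varepsilon+o(1))b_0.$$

In particular, $\Theta\le(\varepsilon+o(1))b_0$. Substituting this into (15) gives $V+V'\le(C\varepsilon+o(1))b_0$. The bounds on $Y(u_i)$ and $V'$ control $J_u$ inside and outside the cells respectively. As $\varepsilon$ is arbitrary,

$$V=o(b_0),\qquad\mathbb E\|J_u^\top J_u-abI\|=o(b_0).$$

The matrix $J^\circ$ is $J_u$ composed with the differential of a Riemannian submersion. The horizontal projection of this submersion is $P_S$ if $t>0$, and $P_S+P_N+O(\delta)$ if $t=0$. So the claimed estimates hold for $J^\circ$. By $V=o(b_0)$ and the Cauchy–Schwarz inequality, they hold for $J$.

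**Part (ii).** Lemma 3 and (15) give

$$\mu\Theta\ge(c-c')\,\mathbb Eb-(\varepsilon+o(1))b_0.$$

For small $\varepsilon$, (14) then bounds $\mathbb E\|JP_N\|^2$ below by a positive multiple of $b_0$. Since $\mathbb E\|J\|^2=O(b_0)$, the normal share has a positive lower limit.

**The example for $t=0$.** The cells are products, so their last $D$ coordinates are the normal ones. In the construction of Lemma 3, replace $k(v)$ by $k(Sv)$, where $S$ multiplies these coordinates by $1+\kappa$. As $\kappa\to0$, the cost $\mathcal E(k\circ S)$ tends to $\mathcal E(k)$. On the set $\{\chi=1\}$,

$$J^\top J=b\,\frac{\mathcal D(k)}{j}\big(P_S+(1+\kappa)^2P_N+o(1)\big),$$

up to the arbitrarily small relative error of the finite-dimensional approximation. Choose that error much smaller than $\kappa$. Then the top $D$ singular directions are as close to $N_z$ as we like, with probability $1-O(R^{-1/2})-o(1)$. A diagonal sequence with $k\to k_*$, $\kappa\to0$ and $R\to\infty$ is near-optimal by (16), and it has the required property. □
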